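# Learning Stable Queries by Refuting Single Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niehren, Champavère, Gilleron and Lemay (2013) showed that regular queries that are stable under a regular pruning function can be learned in polynomial time from polynomially many pruned examples. Their proof reduces to the convergence theorem for the state merging algorithm RPNI and needs two decision procedures on tree automata. We give a direct proof that needs none of these. The learner replaces one subtree of a positive example by another and checks whether the sample refutes the resulting tree. One greedy pass over the subtrees then yields the minimal automaton. A short additional step covers pruning functions that erase annotations, for which the original reduction does not work.

**Keywords:** XML information extraction, stable queries, tree automata, characteristic samples, grammatical inference

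## 1. Introduction

Query induction is the task of finding a node selecting query from trees in which some nodes are annotated as selected (1) or rejected (0). Most of a document is usually irrelevant to the selection of a node. Positive examples are therefore pruned: irrelevant subtrees are replaced by the states that a schema assigns to them. A query is stable if what remains always justifies the selection.

The main result of Niehren et al. (2013, Theorem 26) is that regular stable queries are learnable in polynomial time from characteristic samples of polynomial cardinality. We refer to their article as NCGL and follow the numbering of its first HAL version.

We introduce our argument by example. Consider trees over a binary symbol $f$ and a constant $a$, with a schema whose only state is $\top$. Pruning applies to trees with one selected node and keeps the path to that node. The target query selects the right child of the root if it is a leaf. Suppose that we are given the examples

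$$s=f(\top,(a,1)) \qquad\text{and}\qquad f(a,f(a,(a,0))).$$

The positive example has three subtrees: $\top$, $(a,1)$ and $s$. Replacing $(a,1)$ or $s$ by $\top$ gives a tree that pruning cannot produce. Replacing $(a,1)$ by $s$ gives $f(\top,f(\top,(a,1)))$, which contradicts the negative example. The three subtrees thus need three different states, and these are the states of the minimal automaton. We will show that such tests on single trees can replace all tests on automata during learning.

**Contributions.**

1. We prove the theorem without using any earlier learnability result. The original proof combines the convergence theorem for RPNI, a simulation between two runs of state merging, a functionality test (NCGL, Theorem 22), and a consistency test based on determinization and language inclusion (NCGL, Lemma 17, Propositions 1 and 24). We replace them by two short lemmas and one induction.

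2. For pruning functions that keep all annotations, which include all those that NCGL derive from pruning strategies, our learner is also polynomial in the automaton defining the pruning function. The original bound is exponential in this automaton.

3. The definitions of NCGL also admit pruning functions that erase annotations. Their reduction fails for these (Example 1), but we show that the theorem remains true. In this case only, we exploit the fact that the theorem bounds the number of examples and not their size.

**Outline.** Section 2 recalls two textbook facts, and Section 3 defines stable queries and samples. Section 4 presents the test on single trees. Section 5 proves the theorem. The appendix, on which the proof does not depend, applies the same argument to the original state merging algorithm.

**Related Work.** The ingredients of our learner are classical. Characteristic samples, and states chosen to be visibly different on the data, go back to Gold (1978). Least representatives and their one-symbol extensions are used in the analysis of RPNI (García and Oncina, 1993). The closest algorithm is that of Besombes and Marion (2004), who extend Angluin (1981) to trees; see also Kasprzik (2012). It recombines subtrees and contexts of positive examples and submits the results to a membership oracle. Replacing an oracle by a teacher's examples is an idea of Goldman and Mathias (1996). The notation $\#$ and the view of states as a basis of pairwise apart elements follow Vaandrager et al. (2022). For erased annotations we use the delaying trick discussed by Pitt (1989).

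The two reasons for which we refute a tree already occur in the sample construction of NCGL. Our observation is that they can serve directly as a one-sided membership oracle, which makes the reduction to RPNI unnecessary.

## 2. Schemas and Tree Automata

All signatures are finite and ranked. Tree automata run bottom-up, and are deterministic if each left-hand side $f(q_1,\dots,q_k)$ has at most one rule. We write $\mathcal L(A)$ for the language of an automaton $A$ and $|A|$ for the total length of its rules. A context $C$ is a tree with one hole, and $C[u]$ is the result of filling the hole with $u$.

Let $K$ be a tree language. Trees $u$ and $v$ are *equivalent* if $C[u]\in K\Leftrightarrow C[v]\in K$ for all contexts $C$. This is a congruence, and we denote the class of $u$ by $[u]$. A tree is *useful* if it is a subtree of some tree of $K$.

We rely on the following standard facts only (Comon et al., 2007, Chapter 1; Gécseg and Steinby, 1984, Chapter 2).

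**Fact 1 (Myhill–Nerode)** *A regular language $K$ has a unique minimal deterministic automaton, up to renaming of states. Its states are the classes of useful trees, its final states are the classes of trees of $K$, and its rules are*

$$f([u_1],\dots,[u_k])\to[f(u_1,\dots,u_k)]$$

*for all useful trees $f(u_1,\dots,u_k)$. No deterministic automaton for $K$ has fewer states or rules.*

**Fact 2** *Regular tree languages are effectively closed under Boolean operations, and under images and preimages by linear tree homomorphisms. Their minimal automata are computable.*

From now on we fix a *schema*, that is, a deterministic tree automaton $D$ with signature $\Sigma$ and state set $X$.

## 3. Pruning Functions and Stable Queries

We recall the setting of NCGL. A *query* $Q$ maps each tree $t\in\mathcal L(D)$ to a set $Q(t)$ of its nodes.

An *annotated tree* $t*\beta$ is a tree $t$ over $\Sigma\cup X$, with states used as constants, together with a partial map $\beta$ from its $\Sigma$-labeled nodes to $\{0,1\}$. Annotations are regarded as part of the labels. We call a node annotated by 1 a *mark*. A *completion* of $t*\beta$ is a tree of $\mathcal L(D)$ obtained from $t$ by replacing each leaf $q\in X$ by a $\Sigma$-tree that $D$ evaluates to $q$.

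The set $\mathcal L_Q$ of *examples for $Q$* consists of all $t*\beta$ with $t\in\mathcal L(D)$ such that $\beta(\nu)=1\Leftrightarrow\nu\in Q(t)$ for all $\nu\in dom(\beta)$.

**Definition 3** *A* pruning function *$p$ is a partial function on trees $t*\beta$ with $t\in\mathcal L(D)$ and without 0-annotations, such that:*

- **(P1)** *$p(t*\beta)$ arises from $t*\beta$ by replacing some disjoint subtrees by their states in $D$, where $D$ ignores annotations;*
- **(P2)** *for all $t\in\mathcal L(D)$ and all nodes $\nu$ of $t$, the tree $p(t*[\nu\mapsto1])$ is defined and retains the mark $\nu$.*

By (P1), $t$ is a completion of $p(t*\beta)$. We say that $p$ *keeps marks* if no replaced subtree ever contains a mark.

For $x\in dom(p)$, flag the nodes of the replaced subtrees by $y$ and all other nodes by $n$. The function $p$ is *regular* if there is a tree automaton $P$ that, among the trees whose $\Sigma$-projection is in $\mathcal L(D)$, accepts exactly these flagged trees. We fix such $p$ and $P$.

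**Definition 4** *A tree $s$ without 0-annotations is* correct *for $Q$ if all its marks belong to $Q(t)$, for every completion $t$ of $s$. The query $Q$ is* $p$-stable *if all trees of $p(\mathcal L_Q)$ are correct for $Q$.*

**Definition 5** *A* sample for $Q$ *is a pair $S=(S^+,S^-)$ of finite sets, where $S^+$ consists of correct trees in the image of $p$, and $S^-$ consists of trees of $\mathcal L_Q$ without marks. Its size $\|S\|$ is its total number of nodes.*

As in NCGL (Section 1), the learner's input is understood to agree with its target. For stable $Q$, Definition 5 covers all of their samples with $S^+\subseteq p(\mathcal L_Q)$ and $S^-\subseteq\mathcal L_Q$.

Conversely, every sample for $Q$ is a $p$-pruned sample in their sense. The additional condition there is *$D$-functionality*: trees with a common instance must not annotate a node in opposite ways. A violation would consist of $s\in S^+$ and $t*\beta\in S^-$ such that $t$ completes $s$ and $\beta$ is 0 on a mark of $s$. This is excluded because $s$ is correct.

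## 4. Consistency Checking for Single Trees

Let $I$ be the set of all trees $p(x)$ such that $p$ erases no mark of $x$. If $p$ keeps marks, then $I$ is simply the image of $p$.

**Lemma 6** *Images and preimages of regular languages under $p$ are effectively regular. A nondeterministic automaton for $I$ can be computed in polynomial time from $P$ and $D$.*

**Proof** Label each node of a flagged tree also with its state in $D$. The set $Z$ of these trees is recognized by a product of $P$ and $D$. Let $g$ be the linear homomorphism that forgets flags and states. Let $h$ do the same at nodes flagged $n$, but map a node flagged $y$ to its state and discard its children. Then $g(Z)=dom(p)$ and $p(g(z))=h(z)$ for $z\in Z$. Hence

$$p(Y)=h(Z\cap g^{-1}(Y)),\qquad p^{-1}(Y)=g(Z\cap h^{-1}(Y)),$$

and Fact 2 gives the first claim.

For the second, delete from the product all rules for marks flagged $y$, and then all states that no tree reaches. The $h$-image of the remaining language is $I$. Applying $h$ to the left-hand side of each rule gives an automaton for this image, since the states of discarded children are all reachable. ■

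We say that a sample $S$ *refutes* a tree $s$ if

- $s\notin I$, or
- there is $t*\beta\in S^-$ such that $t$ is a completion of $s$ and $\beta(\nu)=0$ for some mark $\nu$ of $s$.

This can be tested in polynomial time. Run the automaton for $I$ on $s$. Then, for each $t*\beta\in S^-$, run $D$ on $t$ and compare with $s$ node by node.

**Lemma 7** *Let $Q$ be $p$-stable and $K=p(\mathcal L_Q)\cap I$.*

1. *Every sample $S$ for $Q$ satisfies $S^+\cap I\subseteq K$ and refutes no tree of $K$.*
2. *Every tree $s\notin K$ is refuted by a sample for $Q$ consisting of at most one example.*

**Proof** We claim that $K$ is the set of correct trees of $I$. Trees of $K$ are correct by stability. Conversely, let $s=p(t*\beta)$ be correct, with no mark erased. Since $t$ completes $s$, all marks of $t*\beta$ are in $Q(t)$. Thus $t*\beta\in\mathcal L_Q$ and $s\in K$.

The first assertion follows from the claim. For the second, no example is needed if $s\notin I$. Otherwise $s$ is not correct, so it has a completion $t$ and a mark $\nu\notin Q(t)$. The example $t*[\nu\mapsto0]$ refutes it. ■

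## 5. Learning Stable Regular Queries

We order trees by their number of nodes, breaking ties lexicographically in prefix notation. Given a sample $S$, let $E=S^+\cap I$, and let $U$ be the set of subtrees of trees of $E$.

Two trees $u,v\in U$ are *apart*, written $u\mathrel{\#}v$, if for some context $C$ one of $C[u]$ and $C[v]$ belongs to $E$ and the other is refuted by $S$. The algorithm in Figure 1 greedily collects pairwise apart trees and uses them as states.

```
fun learn(S)
  B ← ∅
  for u in U, in increasing order, do
    if u # b for all b in B
      then add u to B and let ρ(u) = u
      else let ρ(u) be the least b in B that is not apart from u
  output the automaton with
    states B and final states B ∩ E,
    a rule f(b1,…,bk) → ρ(u) for each u = f(b1,…,bk) in U
      such that b1,…,bk are in B
```

*Figure 1: Learning by one pass over the subtrees of the positive examples.*

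**Theorem 8 (Theorem 26 of NCGL)** *Let $D$ be a deterministic tree automaton and $p$ a regular pruning function with schema $D$. There is an algorithm, running in time polynomial in the size of its input sample, with the following property.*

*For every regular $p$-stable query $Q$ and every deterministic automaton $A$ recognizing $L=p(\mathcal L_Q)$, there is a sample $char(A)$ for $Q$ of cardinality $O(|A|^2)$ such that, on every sample for $Q$ containing $char(A)$, the algorithm outputs the minimal deterministic automaton for $L$.*

**Proof** We show that *learn* identifies the minimal automaton $M$ of $K=L\cap I$. Equivalence and usefulness refer to $K$. If $p$ keeps marks then $K=L$, and the last step below is not needed.

*The characteristic sample.* Let $M$ have $m$ rules, and hence at most $m$ states. The product of $A$ with a fixed deterministic automaton for $I$ recognizes $K$, so $m=O(|A|)$.

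Call the least tree of a useful class its *representative*, and let $R$ be the set of representatives. Let $W$ consist of $R$ and all useful trees $f(r_1,\dots,r_k)$ with $r_1,\dots,r_k\in R$. Then $|R|\le m$ and $|W|\le2m$. We form $char(A)$ as follows.

- For each $w\in W$, take as a positive example a tree of $K$ with subtree $w$. Take $w$ itself if $w\in K$.
- For each $w\in W$ and $r\in R$ with $[w]\ne[r]$, choose a context $C$ such that exactly one of $C[w]$ and $C[r]$ is in $K$. Take that tree as a positive example, and refute the other by Lemma 7(2).

This is a sample for $Q$ with at most $2m(2m+1)$ examples.

*Correctness.* Let $S$ be any sample for $Q$ containing it. By Lemma 7(1), $E\subseteq K$, so all trees of $U$ are useful. By construction, $W\subseteq U$. Moreover,

$$u\mathrel{\#}v\ \Rightarrow\ [u]\ne[v]\qquad\text{for } u,v\in U,\tag{1}$$

$$[w]\ne[r]\ \Rightarrow\ w\mathrel{\#}r\qquad\text{for } w\in W,\ r\in R.\tag{2}$$

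Implication (1) follows from Lemma 7(1). Implication (2) holds by construction, since adding examples preserves refutations.

We show by induction that a tree $u\in U$ is added to $B$ if and only if $u\in R$. When $u$ is visited, the induction hypothesis gives $B=\{r\in R\mid r<u\}$. If $u\in R$, then $u$ is apart from all these trees by (2), and is added. If $u\notin R$, then its representative is in $B$ and is not apart from $u$ by (1), so $u$ is not added. Thus $B=R$ at the end.

For $w\in W$, the tree $\rho(w)\in R$ is either $w$ itself or is not apart from $w$. By (2), it is the representative of $w$. A tree $f(r_1,\dots,r_k)$ with all $r_i\in R$ belongs to $U$ exactly if it is useful, and then it belongs to $W$. So the output has exactly the rules of Fact 1, with each class named by its representative. Its final states are $R\cap E=R\cap K$. The output is therefore $M$.

*Running time.* There are at most $\|S\|$ ways to write a tree of $E$ as $C[u]$, and at most $\|S\|$ trees $v\in U$. Apartness is thus computed by at most $\|S\|^2$ refutation tests, on trees with at most $2\|S\|$ nodes. The remainder of *learn* makes at most $|U|^2$ lookups and creates at most $|U|$ rules. This completes the proof if $p$ keeps marks.

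*Erased marks.* For general $p$, we compute $L$ from $K$. For every $t\in\mathcal L(D)$ and node $\nu$ of $t$,

$$\nu\in Q(t)\iff p(t*[\nu\mapsto1])\in K.$$

Indeed, the tree on the right is in $I$ by (P2), and it is in $L$ if $\nu\in Q(t)$. Conversely, if it is in $L$ then it is correct, and it has mark $\nu$ and completion $t$.

Let $Y$ be the set of trees $t*\beta$ having a mark $\nu$ with $t*[\nu\mapsto1]\in p^{-1}(\overline K)$, where the bar denotes complement. This set is effectively regular: an automaton guesses $\nu$, ignores the other marks, and runs the automaton given by Lemma 6. By the equivalence above, a tree of $dom(p)$ is in $Y$ exactly if it is not in $\mathcal L_Q$. Hence $L=p(\overline Y)$. By Lemma 6 and Fact 2, a fixed procedure converts $M$ into the minimal automaton for $L$, in some finite number $\tau_Q$ of steps.

The final algorithm runs this procedure on *learn*$(S)$ for at most $\|S\|+c$ steps, where $c$ is a constant. It returns the result if the procedure has finished, and *learn*$(S)$ otherwise. This takes polynomial time. Since *learn* returns the very same automaton on all samples for $Q$ containing $char(A)$, it suffices to ensure $\|S\|+c\ge\tau_Q$ on these samples.

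If $\mathcal L(D)$ is infinite, let $c=0$ and add to the negative part of $char(A)$ one unannotated tree of $\mathcal L(D)$ with at least $\tau_Q$ nodes. If $\mathcal L(D)$ is finite, there are finitely many queries, and we let $c$ be the largest $\tau_Q$. ■

If $p$ keeps marks, the learner uses $P$ and $D$ only to test membership in $I$ and to recognize completions. By Lemma 6, its running time is then polynomial in $\|S\|+|P|+|D|$.

The following example shows why erased marks need separate treatment.

**Example 1** *Let $D$ accept the three trees $f_i(a(e))$, for $i=1,2,3$, and evaluate $a(e)$ to $q$. Let $p$ be the identity on trees with one mark, map $f_i((a,1)((e,1)))$ to $f_i(q)$, and be undefined elsewhere. Let $Q$ select the $a$-node below $f_1$ and $f_2$, and the $e$-node below $f_1$ and $f_3$. Then $p$ is regular and $Q$ is $p$-stable. With $u=(a,1)(e)$ and $u'=a((e,1))$, we have*

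$$L=\{f_1(u),\ f_2(u),\ f_1(u'),\ f_3(u'),\ f_1(q)\}.$$

*The tree $f_2(q)$ is in the image of $p$ but not in $L$. The reduction of NCGL needs a negative example that contradicts such a tree. There is none, since $f_2(q)$ has no mark.*

## 6. Conclusion and Future Work

The learnability of stable queries rests on one property: a wrong tree that has kept its marks is exposed by a single negative example. Together with the Myhill–Nerode theorem, this determines the minimal automaton in one pass.

Theorem 8 says nothing about hypotheses produced before the sample is characteristic, and we do not claim that our learner matches state merging in that respect. The step for erased marks establishes the theorem as stated, but is of no practical use because the added tree may be very large. We leave open whether this tree can be avoided.

## Appendix A. The State Merging Algorithm

Theorem 8 asserts that a learner exists. Here we consider the particular learner of NCGL (Figure 11), phrased in terms of partitions.

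It maintains a partition of the subtrees of $S^+$, initially into singletons. The blocks are the states of an automaton. Each subtree $f(u_1,\dots,u_k)$ contributes the rule between the corresponding blocks, and the blocks meeting $S^+$ are final.

The subtrees $u$ are visited in increasing order, and $u$ is skipped if its block contains a smaller tree. Otherwise the algorithm tries each $v<u$ in turn. It unites the blocks of $u$ and $v$, together with those further blocks that determinism forces. It keeps the first attempt whose language lies in the image of $p$ and is $D$-functional jointly with $S^-$.

**Proposition 9** *If $p$ keeps marks, this algorithm outputs the minimal automaton for $L$ on every sample for $Q$ containing $char(A)$.*

**Proof** We use the notation of the proof of Theorem 8, where now $K=L$ and $E=S^+$. The two tests say exactly that no accepted tree is refuted. We maintain the invariant that each block consists of equivalent trees, and that each visited tree shares a block with its representative.

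An attempt with $[u]=[v]$ unites only equivalent trees, because equivalence is a congruence. The resulting automaton maps homomorphically into $M$, so it accepts only trees of $K$, and the attempt succeeds by Lemma 7(1). An attempt that unites two apart trees makes the automaton accept a refuted tree, and fails.

Let $u=f(u_1,\dots,u_k)$ be the next tree. If it is skipped, its block contains a visited tree and hence its representative. Otherwise, let $r_i$ be the representative of $u_i$. The tree $f(r_1,\dots,r_k)\in W$ is at most $u$, and lies in the block of $u$ by determinism. It therefore equals $u$, so $u\in W$.

An attempt with $v<u$ unites $u$ with the representative of $v$. By (2), it succeeds exactly if $[u]=[v]$. This preserves the invariant. At the end, the blocks are the equivalence classes restricted to $U$. Since $W\subseteq U$ and $R\cap K\subseteq S^+\subseteq K$, the automaton is $M$. ■

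**Proposition 10** *In Example 1, there is no sample for $Q$ on which this algorithm outputs the minimal automaton for $L$.*

**Proof** Suppose that there is one. Since blocks only grow, every block during the run consists of trees that are equivalent with respect to $L$. The trees $q$ and $u$ must occur as subtrees of $S^+\subseteq L$, and each is alone in its class. Hence $u$ is not skipped, and all its attempts fail, including the one with $q<u$.

Identifying the states $[q]$ and $[u]$ in the minimal automaton for $L$ preserves determinism and gives the language $L\cup\{f_2(q)\}$. The attempt with $q$ thus produces a subset of this language. All its trees are correct and lie in the image of $p$, so the attempt succeeds. This is a contradiction. ■
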